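# On optimal two-sample testing in finite samples with arbitrarily missing values

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-sample test can be protected against every missingness mechanism by giving each missing value its least favourable rank and then applying a monotone rank test. We ask whether this device wastes power, and show that it does not. At all sample sizes, every test that controls the Type I error under arbitrary missingness is matched or improved by a test of this form. This holds simultaneously for all numbers of missing values and all alternatives with monotone likelihood ratio on an unspecified measurement scale. We then identify the test with the largest guaranteed power. Its statistic is the isotonic regression of the likelihood ratio of two trimmed rank distributions. For proportional hazards alternatives, the exact optimum is attained by an explicit statistic, computable in quadratic time, which disregards the ordering within the two tails of the pooled sample.

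## 1 Introduction

When participants withdraw from a clinical trial, their reasons may depend on the outcomes that were never recorded. Zeng et al. (2024a) proposed a test that remains valid whatever those reasons are: it rejects only if the Wilcoxon-Mann-Whitney test would reject for every completion of the data. In each direction, this amounts to ranking the missing values of one sample above all observed values, and those of the other sample below. The protection is costly, and their test cannot reject once 30% of both samples is missing.

It is natural to ask whether the construction itself is at fault. For the worst-case completion to be correct, the mechanism must have removed exactly the largest values of one sample and the smallest values of the other. Such deletion leaves visible runs at the ends of the pooled sample, and a test that is not monotone in the ranks could try to gain power by looking for them.

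In this work, we show that no such gain is possible against alternatives with monotone likelihood ratio. The only decision that matters is which complete-data statistic to use after imputing the worst ranks, and we determine the best one. All results are exact, and the comparison is with all tests, whether or not they are based on ranks.

Extreme ranks were used for incomplete samples by Alling (1963) and Lachin (1999), and trimming is a familiar way to bound selection effects (Lee, 2009). Worst-case $p$-values have since been developed for kernel statistics (Zeng et al., 2024b) and for randomization tests with attrition (Li et al., 2025; Chang and Yu, 2026). We are not aware of a finite-sample optimality theorem for any of these methods.

The closest optimality results come from robust testing. Huber (1965) found exact minimax tests between neighbourhoods of two known distributions. Vallinayagam et al. (2026) did so for independent deletion, and compared it with adaptive deletion up to constant factors in the sample size. For the nonparametric two-sample problem with gross errors, Rieder (1981) showed that truncated scores give an asymptotically maximin rank test, and Lambert (1985) constructed a permutation test whose $p$-value has a minimax property over neighbourhoods of the alternative. Once our problem is reduced to ranks and fixed numbers of missing values, the theorem of Huber and Strassen (1973) implies that a least favourable pair exists. It does not show that the resulting test is monotone, or give its form in terms of the ranks.

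Section 3 contains the main results, Section 4 gives two examples and Section 5 gives extensions. The proofs are in the Supplementary Material.

## 2 Background

### 2.1 Ranks and words

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent samples from continuous distributions $F$ and $G$. Let $Z$ be the vector of all $N=n+m$ values. Sorting the values and recording the sample from which each came gives a *word* in the letters $x$ and $y$.

Let $\mathcal W_{k,l}$ be the set of words with $k$ letters $x$ and $l$ letters $y$, and let $\mathcal W$ be the union of these sets over $k\le n$, $l\le m$. The *complete word* $u$ lies in $\mathcal W_{n,m}$ and is uniformly distributed when $F=G$. The *observed word* is a subword $u_I$, obtained by keeping the letters in a set $I$ of positions. A *rank test* is a function $\mathcal W\to[0,1]$ giving the probability of rejection.

For $v,v'\in\mathcal W_{k,l}$, write $v\preceq v'$ if each prefix of $v'$ contains at least as many letters $x$ as the prefix of $v$ of the same length. Equivalently, $v'$ can be reached from $v$ by repeatedly changing an adjacent pair $yx$ to $xy$. Increasing functions and upper sets always refer to this partial order.

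Our alternatives are pairs of densities $(f,g)$ with monotone likelihood ratio, meaning that
$$f(s)g(t)\ge f(t)g(s)\qquad (s<t).$$
We call these *ordered pairs*. They include normal and logistic shifts and proportional hazards. The probability of a word is proportional to the integral of a product of densities over $z_1<z_2<\cdots$, and changing $yx$ to $xy$ cannot decrease the integrand. Hence, under an ordered pair, the probability of a word is an increasing function, at any sample sizes (Savage, 1956).

### 2.2 Type I error and power under arbitrary missingness

A *mechanism* is any conditional distribution, given $Z$, of the set $S\subset\{1,\dots,N\}$ of observed indices. A *test* is a family $\phi=(\phi_S)$ of measurable functions, which rejects with probability $\phi_S(Z_S)$.

Fix $\alpha\in(0,1)$. A test is *valid* if its Type I error is at most $\alpha$ for every mechanism, that is, if
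$$E\max_S\phi_S(Z_S)\le\alpha\qquad\text{for all continuous }F=G.$$
The mechanism may depend on the whole data set, and so may the number of missing values. Tests that are valid only for a narrower class of mechanisms are outside our comparison.

For $0\le a<n$ and $0\le b<m$, let $\mathcal S_{a,b}$ consist of the sets $S$ that omit at most $a$ values of the first sample and at most $b$ of the second. The *guaranteed power* against $(f,g)$ is
$$\beta_{a,b}(\phi;f,g)=\inf_\tau E_{f,g}\min_{S\in\mathcal S_{a,b}}\phi_S\{\tau(Z)_S\},$$
where $\tau$ ranges over the strictly increasing functions, applied to each coordinate. The infimum expresses that the measurement scale is unspecified, as the baseline hazard is in a proportional hazards model. It has no effect on rank tests.

Define $\beta^\circ_{a,b}(\phi;f,g)$ in the same way, with the minimum replaced by the average over the sets that omit exactly $a$ and $b$ values. This is the power when the data happen to be missing completely at random.

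## 3 Main results

### 3.1 Worst-rank imputation loses no power

For an observed word $v\in\mathcal W_{k,l}$, the worst-rank completion is
$$v^{\downarrow}=y^{\,m-l}\,v\,x^{\,n-k}.$$
Given an increasing function $\Psi:\mathcal W_{n,m}\to[0,1]$, the corresponding *worst-rank test* rejects with probability $\Psi(v^\downarrow)$.

Moving a letter $x$ to the end of a word, or a letter $y$ to the start, can only lower the word. Thus $v^\downarrow\preceq u$ whenever $v$ is a subword of $u$, and the test is valid exactly when the average of $\Psi$ is at most $\alpha$. The one-sided test of Zeng et al. (2024a) is the case in which $\Psi$ is the Wilcoxon-Mann-Whitney test.

The following lemma says that both deletion and insertion of letters respect the order. It leads to Proposition 3.2, on which Theorem 3.3 rests.

**Lemma 3.1.** (i) If $u\preceq u'$ are complete words, there is a bijection $I\mapsto I'$ between sets of positions such that $u_I\preceq u'_{I'}$ for every $I$.

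(ii) If $u_I=v\preceq v'$, and $u'$ is obtained from $u$ by writing $v'$ in the positions $I$, then $u\preceq u'$.

For a rank test $\phi$, let $\phi^{\max}(u)=\max_I\phi(u_I)$. Let $\phi^{\min}_{a,b}(u)$ be the minimum of $\phi(u_I)$ over the sets $I$ that omit at most $a$ letters $x$ and at most $b$ letters $y$.

**Proposition 3.2.** For every $\phi:\mathcal W\to[0,1]$ there is an increasing $\psi:\mathcal W\to[0,1]$ such that
$$\sum_{u\in\mathcal W_{n,m}}\psi^{\max}(u)\le\sum_{u\in\mathcal W_{n,m}}\phi^{\max}(u),$$
and such that, for all $a,b$ and all upper sets $U\subset\mathcal W_{n,m}$ and $V\subset\mathcal W$,
$$\sum_{u\in U}\psi^{\min}_{a,b}(u)\ge\sum_{u\in U}\phi^{\min}_{a,b}(u),\qquad \sum_{v\in V}\psi(v)\ge\sum_{v\in V}\phi(v).$$

**Theorem 3.3.** For every valid test $\phi$ there is a valid worst-rank test $\phi^*$ such that
$$\beta_{a,b}(\phi^*;f,g)\ge\beta_{a,b}(\phi;f,g),\qquad \beta^\circ_{a,b}(\phi^*;f,g)\ge\beta^\circ_{a,b}(\phi;f,g),$$
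simultaneously for all $a,b$ and all ordered pairs $(f,g)$.

### 3.2 The test with maximum guaranteed power

Now fix $a$, $b$ and an ordered pair, and put $n'=n-a$ and $m'=m-b$. Let $\beta^*$ be the supremum of $\beta_{a,b}(\phi;f,g)$ over all valid tests. Two ways of trimming a complete word $u$ are needed:

- $u^+$ deletes the last $a$ letters $x$ and the first $b$ letters $y$;
- $u^-$ deletes the first $a$ letters $x$ and the last $b$ letters $y$.

Let $P$ be the distribution of $u^+$ under the null hypothesis, and $Q$ the distribution of $u^-$ under $(f,g)$. Both are distributions on $\mathcal W_{n',m'}$, and $P$ is everywhere positive. We write $P\psi$ and $Q\psi$ for expectations.

**Lemma 3.4.** If $\psi:\mathcal W_{n',m'}\to[0,1]$ is increasing, then $\Psi(u)=\psi(u^+)$ defines a worst-rank test with maximum Type I error $P\psi$ and guaranteed power $Q\psi$.

The ratio $Q/P$ need not be increasing, and the likelihood ratio test of $P$ against $Q$ can be far from valid; see Section 4. Let $r$ be its *isotonic regression*, the increasing function that minimises
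$$\sum_{w\in\mathcal W_{n',m'}}P(w)\{Q(w)/P(w)-r(w)\}^2.$$

**Theorem 3.5.** Choose $c$ and $\gamma\in[0,1]$ so that
$$\psi_\alpha=1\{r>c\}+\gamma\,1\{r=c\}$$
satisfies $P\psi_\alpha=\alpha$. Then the worst-rank test with $\Psi(u)=\psi_\alpha(u^+)$ is valid and has the largest guaranteed power of all valid tests. In particular,
$$\beta^*=Q\psi_\alpha=P(r\psi_\alpha).$$

When exactly $a$ and $b$ values are missing, this test simply applies $\psi_\alpha$ to the observed word. The statistic $r$ does not depend on $\alpha$.

**Remark 3.6.** The test remains valid however many values are missing, and this costs nothing. Suppose a competitor need only work when exactly $a$ and $b$ values are missing. Extend it to other sets $S$ by maximising over the subsets of $S$ of that size, with value zero if there are none. The extension is valid and has at least the same guaranteed power, so the competitor is also bounded by $\beta^*$.

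### 3.3 An explicit statistic for proportional hazards

The regression in Theorem 3.5 is over exponentially many words, and we do not have an efficient algorithm for general $(f,g)$. For proportional hazards, however, the testing problem can be solved explicitly. After a change of scale, let the $X_i$ be exponential with rate $\theta>1$ and the $Y_j$ exponential with rate $1$.

Regard $w\in\mathcal W_{n',m'}$ as a path from $(0,0)$ to $(n',m')$, with $x$ the step $(1,0)$ and $y$ the step $(0,1)$. For vertices of this rectangle, define
$$d_1(i,j)=\frac{i}{j+b}\;\frac{\mathrm{pr}\{X_{(i+a)}<Y_{(j)}<X_{(i+a+1)}\}}{\mathrm{pr}\{Y_{(j)}<X_{(i+a)}<Y_{(j+1)}\}},\qquad d_2(i,j)=\theta\,\frac{(n'-i)(m'-j)}{(n-i)(m-j)}.\tag{1}$$
The probabilities concern the order statistics of the complete samples under the alternative, with $X_{(n+1)}=Y_{(m+1)}=\infty$. Set $d_1=0$ if $i=0$ or $j=0$, and $d_2=0$ if $i=n'$ or $j=m'$.

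At an interior vertex, $d_1$ and $d_2$ are the odds ratios, between $Q$ and $P$, of arriving by a $y$ step and of leaving by an $x$ step. Partition the vertices into
$$A=\{d_1\le1\},\qquad B=\{d_2\le1\}\setminus A,\qquad C=\{d_1>1,\ d_2>1\}.$$
We show that $d_1$ is nondecreasing and $d_2$ is nonincreasing in each coordinate. So, unless $(n',m')\in A$, every path starts in $A$, possibly passes through $C$, and ends in $B$.

The *core* $\sigma(w)$ is the part of $w$ from its last vertex in $A$ to its first vertex in $B$. It records how many values from each sample lie in the two tails, but not their order within the tails. Its likelihood ratio is
$$L(w)=\frac{Q\{\text{the path contains }\sigma(w)\}}{P\{\text{the path contains }\sigma(w)\}}.$$

Call an edge leading directly from $A$ to $B$ a *bridge*. The *position* of an edge is the value of $i-j$ at its midpoint. Let $\kappa(w)$ be the position of the first edge of $\sigma(w)$, and define
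$$K(w)=\#\{\text{bridges with position}<\kappa(w)\}+\#\{\text{bridges with position}\le\kappa(w)\},$$
$$T(w)=K(w)+\frac{L(w)}{1+L(w)}.$$
Thus $T$ orders paths first by where they pass among the bridges, and then by the likelihood ratio of the core.

**Theorem 3.7.** If $(n',m')\in A$, then $\beta^*=\alpha$. Otherwise $T$ is increasing, and $\beta^*$ is the value at $\alpha$ of the least concave majorant of the points
$$\big(P(T>c),\,Q(T>c)\big),\qquad c\in\mathbb R.$$
The optimum is attained by the test of Lemma 3.4 with
$$\psi=\gamma\,1\{T>c_1\}+(1-\gamma)\,1\{T>c_2\}$$
for suitable $c_1,c_2$ and $\gamma\in[0,1]$. After $O(nm)$ preliminary arithmetic operations, each evaluation of $T$ takes $O(N)$ operations.

The constants depend only on the distributions of $T$ under $P$ and $Q$, both of which are easy to simulate. When $a=b=0$, the test reduces to the most powerful rank test against proportional hazards (Lehmann, 1953; Savage, 1956). With missing data, discarding the order within the tails plays the role that clipping plays in Huber (1965) and Rieder (1981).

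### 3.4 Limits on the amount of missing data

Theorem 3.5 gives limits that apply to every valid test.

**Corollary 3.8.** (i) Let $\pi$ be the hypergeometric probability that the first $n'+b$ letters of a uniform complete word include at least $n'$ letters $x$. Then $\beta^*\le\min(1,\alpha/\pi)$, with equality if $\mathrm{pr}(X_1<Y_1)=1$.

(ii) We have $\beta^*=\alpha$ if and only if $Q(U)\le P(U)$ for every upper set $U$. In that case there are two mechanisms, one under each hypothesis and each deleting exactly $a$ and $b$ values, that give the observed word the same distribution.

For example, if $n=m$ and $a=b\ge n/2$, then $\pi\ge1/2$, and no valid test can guarantee power above $2\alpha$.

## 4 Numerical examples

The first example is small enough to check by hand. Let $n=m=3$ and $a=b=1$, with hazard ratio $\theta=9$.

**Table 1.** The two trimmed distributions, their ratio and its isotonic regression.

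| Observed word | $yyxx$ | $yxyx$ | $xyyx$ | $yxxy$ | $xyxy$ | $xxyy$ |
|---|---|---|---|---|---|---|
| $P$ | 0.050 | 0.050 | 0.100 | 0.100 | 0.200 | 0.500 |
| $Q$ | 0.029 | 0.036 | 0.035 | 0.163 | 0.158 | 0.579 |
| $Q/P$ | 0.58 | 0.73 | 0.35 | 1.63 | 0.79 | 1.16 |
| $r$ | 0.50 | 0.50 | 0.50 | 1.07 | 1.07 | 1.16 |

At $\alpha=0.1$, the likelihood ratio test of $P$ against $Q$ rejects only on $yxxy$. Ten of the twenty complete words contain this subword, so the maximum Type I error of that test is $0.5$. The optimal valid test rejects on $xxyy$ with probability $0.2$.

Here $d_1(1,1)=0.48$, $d_1(1,2)=0.87$ and $d_1(2,1)=1.80$. Hence $B=\{(2,1),(2,2)\}$ and $C$ is empty. The three bridges correspond to the three values of $r$, in agreement with Theorem 3.7.

The second example shows how much the choice of statistic can matter. Let $n=m=100$, $a=b=30$ and $\alpha=0.05$, and compare $\mathrm N(0,1)$ with $\mathrm N(3,1)$. The test of Zeng et al. (2024a) has power zero in this setting.

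Let $\psi$ indicate that at least 57 of the first 70 observed letters are $x$. Then $P\psi\approx0.033$, a hypergeometric tail probability, and $Q\psi=\mathrm{pr}\{X_{(87)}<Y_{(14)}\}$. The latter event occurs if each sample has at most 13 values on the wrong side of $1.5$. For each sample this fails with binomial probability below $0.007$, so Lemma 3.4 gives $\beta^*>0.98$.

## 5 Additional results

### 5.1 Power when data are missing completely at random

One may require validity for every mechanism but seek the greatest power when the missingness is harmless. Let $Q^\circ$ be the distribution of the word formed by $n'$ observations from $f$ and $m'$ from $g$.

**Proposition 5.1.** Lemma 3.4 and Theorems 3.5 and 3.7 hold with $\beta^\circ_{a,b}$ in place of $\beta_{a,b}$ and $Q^\circ$ in place of $Q$. In (1), the ratio of probabilities is then computed for samples of sizes $n'$ and $m'$, with $i$ in place of $i+a$. The formula for $d_2$ becomes $\theta(n'-i)/(n-i)$, and the boundary conventions are unchanged.

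### 5.2 Ties and two-sided alternatives

If ties are broken by independent random numbers, the complete word is uniform whenever $F=G$. Worst-rank tests therefore remain valid for discrete data. A valid two-sided test is obtained by using level $\alpha/2$ in each direction. Our optimality results concern continuous data and one direction at a time.

# Supplementary Material

## S1 Proofs of results in Section 3.1

### S1.1 Proof of Lemma 3.1

Number the letters $x$ from left to right, and likewise the letters $y$. The $i$th $x$ precedes the $j$th $y$ exactly when the prefix of length $i+j-1$ contains at least $i$ letters $x$. So $u\preceq u'$ means that every such precedence in $u$ also holds in $u'$.

For (i), let $I'$ select the letters of $u'$ with the same numbers as those selected by $I$ in $u$. The subwords inherit the precedences. For (ii), compare prefix counts: the letters outside $I$ contribute equally, and those inside $I$ form prefixes of $v$ and $v'$ of equal length. ∎

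### S1.2 Proof of Proposition 3.2

We first show that a family of objective functions has increasing maximisers. The method is to smooth the maxima and minima and then apply a maximum principle.

**Lemma S1.** Let $\lambda\ge0$. Let $h_{a,b}$ be nonnegative increasing functions on $\mathcal W_{n,m}$, and let $h$ be an increasing function on $\mathcal W$. Then
$$H(\psi)=\sum_{a,b}\sum_u h_{a,b}(u)\psi^{\min}_{a,b}(u)+\sum_vh(v)\psi(v)-\lambda\sum_u\psi^{\max}(u)$$
has an increasing maximiser over $[0,1]^{\mathcal W}$.

*Proof.* For $t>0$, define
$$M(u)=\frac1t\log\sum_Ie^{t\psi(u_I)},\qquad M_{a,b}(u)=-\frac1t\log{\sum_I}'e^{-t\psi(u_I)},$$
where the second sum is over the sets $I$ that omit at most $a$ letters $x$ and $b$ letters $y$. Obtain $H_t$ from $H$ by replacing $\psi^{\max}$ and $\psi^{\min}_{a,b}$ with $M$ and $M_{a,b}$, and subtracting $\sum_v\psi(v)^2/(2t)$. Then $H_t\to H$ uniformly as $t\to\infty$. By compactness, it suffices to show that every maximiser $\psi$ of $H_t$ is increasing.

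Suppose instead that
$$\delta=\max_{v\preceq v'}\{\psi(v)-\psi(v')\}>0,$$
and fix a pair $v\preceq v'$ in some $\mathcal W_{k,l}$ attaining this maximum. Since $\psi(v)>0$ and $\psi(v')<1$, optimality gives
$$\frac{\partial H_t}{\partial\psi(v)}\ge0\ge\frac{\partial H_t}{\partial\psi(v')}.\tag{S1}$$
Differentiation gives
$$\frac{\partial H_t}{\partial\psi(v)}=\sum_{(u,I):\,u_I=v}\Bigg[\sum_{\substack{a\ge n-k\\ b\ge m-l}}h_{a,b}(u)e^{t\{M_{a,b}(u)-\psi(v)\}}-\lambda e^{-t\{M(u)-\psi(v)\}}\Bigg]+h(v)-\frac{\psi(v)}t,$$
and similarly for $v'$.

By Lemma 3.1(ii), writing $v'$ in the positions $I$ matches the terms $(u,I)$ for $v$ bijectively with the terms $(u',I)$ for $v'$, with $u\preceq u'$. For such a pair, Lemma 3.1(i) and the definition of $\delta$ give
$$M(u)\le M(u')+\delta,\qquad M_{a,b}(u)\le M_{a,b}(u')+\delta.$$
Subtracting $\psi(v)=\psi(v')+\delta$ yields
$$M(u)-\psi(v)\le M(u')-\psi(v'),\qquad M_{a,b}(u)-\psi(v)\le M_{a,b}(u')-\psi(v').$$
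Also $0\le h_{a,b}(u)\le h_{a,b}(u')$, so each square bracket for $v$ is at most the matching bracket for $v'$. Since $h(v)\le h(v')$,
$$\frac{\partial H_t}{\partial\psi(v)}\le\frac{\partial H_t}{\partial\psi(v')}-\frac\delta t,$$
which contradicts (S1). ∎

To prove the proposition, write its finitely many inequalities as $\ell_s(\psi)\ge\ell_s(\phi)$, changing the sign of the first. Each $\ell_s$ is continuous and concave. The set
$$D=\{(t_s):\ \text{some increasing }\psi\in[0,1]^{\mathcal W}\text{ has }t_s\le\ell_s(\psi)\text{ for all }s\}$$
is closed and convex, and is preserved by decreasing any coordinate.

If $(\ell_s(\phi))\notin D$, strict separation gives coefficients $c_s\ge0$ such that
$$\sum_sc_s\ell_s(\phi)>\sum_sc_s\ell_s(\psi)$$
for every increasing $\psi$. But $\sum_sc_s\ell_s$ has the form of $H$, contradicting Lemma S1. ∎

### S1.3 Reduction to rank tests

We use the theorem of Ramsey (1930): if the $k$-element subsets of an infinite set are given finitely many colours, then some infinite subset has all its $k$-element subsets of the same colour. Its use to obtain order-invariant procedures is familiar from complexity theory (Moran et al., 1985).

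**Lemma S2.** For every valid test there is a valid rank test whose values of $\beta_{a,b}$ and $\beta^\circ_{a,b}$ are at least as large, for all $a,b,f,g$.

*Proof.* Let $V$ be uniform on $(0,1)^N$. For $j\in\mathbb N^S$ with distinct entries, put $\bar\phi_S(j)=E\phi_S(j+V_S)$.

Fix $\varepsilon>0$. Colour each $k$-element subset of $\mathbb N$ by the list of values $\lfloor\bar\phi_S(j)/\varepsilon\rfloor$, indexed by the sets $S$ of size $k$ and the $k!$ orders in which the subset can be arranged as a vector $j$. Apply Ramsey's theorem successively for $k=1,\dots,N$. This gives integers $j_1<j_2<\cdots$ and functions $c^\varepsilon_S$ with values in $[0,1]$, depending only on the ordering of their arguments, such that
$$|\bar\phi_S(j)-c^\varepsilon_S(j)|\le\varepsilon$$
whenever the entries of $j$ are distinct members of this sequence.

Consider any densities $f,g$. After a smooth increasing change of scale, they are supported on $(0,1)$. Divide this interval into $R$ equal cells, and let $\tau_R$ map the $k$th cell affinely onto $[j_k,j_k+1)$. This map is strictly increasing.

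The densities obtained by averaging $f$ and $g$ over cells converge to $f$ and $g$ in $L^1$ as $R\to\infty$. We can therefore couple $Z$ with data $Z'$ from the averaged densities so that, with probability tending to one, $Z=Z'$ and all $N$ values lie in different cells. Moreover, $\tau_R(Z')=J+V$, where $J$ is integer-valued and $V$ is uniform and independent of $J$. Jensen's inequality, conditionally on $J$, gives
$$E\min_{S\in\mathcal S_{a,b}}\phi_S\{\tau_R(Z)_S\}\le E\min_{S\in\mathcal S_{a,b}}c^\varepsilon_S(Z_S)+\varepsilon+o(1).$$
Thus $\beta_{a,b}(\phi;f,g)\le\beta_{a,b}(c^\varepsilon;f,g)+\varepsilon$. The same argument applies to $\beta^\circ_{a,b}$.

For a maximum, Jensen's inequality goes the other way. Taking $f=g$ and using the validity of $\phi$ therefore gives $E\max_Sc^\varepsilon_S(Z_S)\le\alpha+\varepsilon$ under the null hypothesis.

The families $c^\varepsilon$ lie in a finite-dimensional cube and do not depend on $a,b,f,g$. A subsequential limit as $\varepsilon\to0$ is valid and has the required powers. Finally, average this limit over all permutations of the indices within each sample. By exchangeability and Jensen's inequality, validity is retained and neither power decreases. The result depends only on the observed word. ∎

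### S1.4 Proof of Theorem 3.3

By Lemma S2, we may assume that $\phi$ is a rank test. Take $\psi$ from Proposition 3.2; the first inequality there shows that $\psi$ is valid.

Under an ordered pair, the probability function of the complete word is increasing. So is that of the observed word when fixed numbers of values are missing completely at random. Each is therefore a nonnegative combination of indicators of upper sets, and the other two inequalities show that $\psi$ has at least the powers of $\phi$.

Put $\Psi=\psi^{\max}$. It is increasing by Lemma 3.1(i), and its average is at most $\alpha$. Since $v$ is a subword of $v^\downarrow$, we have $\Psi(v^\downarrow)\ge\psi(v)$. The worst-rank test defined by $\Psi$ is the required $\phi^*$. ∎

## S2 Proofs of results in Section 3.2

### S2.1 Proof of Lemma 3.4

The map $u\mapsto u^+$ keeps letters with fixed numbers, so it preserves the order, as in Section S1.1. Hence $\Psi$ is increasing, and its average is $P\psi$.

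Every subword $w\in\mathcal W_{n',m'}$ of $u$ satisfies $u^-\preceq w$. Indeed, the $i$th $x$ of $w$ has number at most $i+a$ in $u$, and the $j$th $y$ has number at least $j$, with equality in both cases for $u^-$.

Suppose that the observed word $v$ omits at most $a$ letters $x$ and $b$ letters $y$. Trimming $v^\downarrow$ removes all the imputed letters, so $(v^\downarrow)^+$ is a subword of $u$. The rejection probability is therefore at least $\psi(u^-)$, with equality when $v=u^-$. Taking expectations gives $Q\psi$. ∎

### S2.2 Proof of Theorem 3.5

We recall two standard properties of isotonic regression (Robertson et al., 1988). If $\psi$ is increasing, then so is $r+\varepsilon\psi$ for $\varepsilon>0$. Also, $r\pm\varepsilon1\{r=s\}$ is increasing for every $s$ and sufficiently small $\varepsilon$. Differentiating the sum of squares in these directions gives
$$Q\psi\le P(r\psi),\qquad Q(r=s)=s\,P(r=s).\tag{S2}$$

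By Theorem 3.3, it suffices to bound the guaranteed power of a valid worst-rank test. Its restriction $\psi$ to $\mathcal W_{n',m'}$ is increasing. The mechanism that reveals $u^+$ shows that $P\psi\le\alpha$, and the mechanism that reveals $u^-$ shows that the guaranteed power is at most $Q\psi$.

We have $r\ge0$, since otherwise $\max(r,0)$ would give a smaller sum of squares. The Neyman-Pearson lemma and (S2) now give
$$Q\psi\le P(r\psi)\le P(r\psi_\alpha)=Q\psi_\alpha.$$
The function $\psi_\alpha$ is increasing, so Lemma 3.4 shows that this bound is attained. ∎

## S3 Proof of Theorem 3.7

A vertex $(i,j)$ is *interior* if $0<i<n'$ and $0<j<m'$. All vertices of $C$ are interior.

### S3.1 The two path distributions

**Lemma S3.** There are positive vertex weights such that
$$P(w)=\prod_{z\in w}\omega_P(z),\qquad Q(w)=\prod_{z\in w}\omega_Q(z).$$
At interior vertices, $\omega_P=1$ and $\omega_Q(i,j)=1/\{\theta(n'-i)+m-j\}$.

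*Proof.* By lack of memory, the complete path leaves $(i,j)$ by an $x$ step with probability $\theta(n-i)/\{\theta(n-i)+m-j\}$. The probability of a complete path is thus a constant times the product of $1/\{\theta(n-i)+m-j\}$ over its nonterminal vertices.

Unless $w=y^{m'}x^{n'}$, write $w=y^sw_0x^t$, where $w_0$ starts with $x$ and ends with $y$. The words $u$ with $u^-=w$ consist of any word in $\mathcal W_{a,s}$, followed by $w_0$, followed by any word in $\mathcal W_{t,b}$. Summing over them gives the stated weights along $w_0$, a factor depending on $s$, and a factor depending on $t$. The last two factors can be written as telescoping products along the sides $i=0$ and $j=m'$. The excluded path is the only one through $(0,m')$, so its probability can be matched by choosing the weight there.

The argument for $P$ is the same, with $\theta=1$ and the two letters interchanged. ∎

Lemma S3 gives a Markov property under both distributions. Given that a path contains a specified segment, its parts before and after that segment are independent, with distributions depending only on the respective endpoints.

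For $z=(i,j)$ with $i,j\ge1$, let $P_z$ and $Q_z$ be the conditional probabilities of arriving at $z$ by a $y$ step, given that $z$ is visited.

**Lemma S4.** We have
$$\frac{Q_z}{1-Q_z}\le d_1(z)\frac{P_z}{1-P_z},$$
with equality at interior vertices. At interior vertices, the odds of leaving by an $x$ step under $Q$ are $d_2(z)$ times those under $P$. In each coordinate, $d_1$ is nondecreasing and $d_2$ is nonincreasing.

*Proof.* Under $P$, if $i<n'$, the two ways of arriving at $z$ correspond to the two edges into $(i,j+b)$ of a uniform complete path. The odds of a $y$ step are $(j+b)/i$. If $i=n'$, the event of arriving by $y$ can only be larger, and the other event is unchanged.

Under $Q$, if $j<m'$, the two events are those in (1). If $j=m'$, the event of arriving by $x$ can only be larger, and the other is unchanged. This proves the first assertion.

The odds of leaving an interior vertex by $x$ are $\theta(n'-i)/(m-j)$ under $Q$ and $(n-i)/(m'-j)$ under $P$. Their ratio is $d_2$, which is nonincreasing by inspection.

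Finally, integrating over the value of the middle order statistic in each event in (1) gives, for $i,j\ge1$,
$$d_1(i,j)=\frac i{i+a}\,\frac j{j+b}\;E\left\{\frac{e^{\theta\xi}-1}{\theta(e^\xi-1)}\right\},$$
where $\xi$ has density proportional to
$$F^{i+a-1}(1-F)^{n-i-a}G^j(1-G)^{m-j}f.$$
The function inside the expectation is increasing, because $s\mapsto s^\theta$ is convex. Increasing $i$ or $j$ multiplies the density by $F/(1-F)$ or $G/(1-G)$, both increasing functions, and so increases $\xi$ stochastically. All three factors are therefore nondecreasing. ∎

It follows that $A$ is closed under decreasing either coordinate, and $B$ under increasing either coordinate.

Consider the part of a path up to a given vertex of $A$. It is stochastically larger under $P$ than under $Q$. To see this, generate the two paths backwards from that vertex. They remain in $A$, where $Q_z\le P_z$ whenever there is a choice of step. When they occupy the same vertex, couple them so that the $Q$ path takes a $y$ step only if the $P$ path does. They cannot cross without meeting, so they stay ordered.

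If $(n',m')\in A$, this gives $Q\psi\le P\psi$ for every increasing $\psi$, and hence $\beta^*=\alpha$. From now on assume that $(n',m')\notin A$.

The same coupling runs forwards from any vertex of $B$, using $d_2\le1$. A path has core $\sigma$ exactly when it contains $\sigma$, so the Markov property gives
$$E_Q(\psi\mid\sigma)\le E_P(\psi\mid\sigma)\qquad\text{for every increasing }\psi.\tag{S3}$$

### S3.2 Monotonicity of the statistic

The edges with a given position form a single directed zigzag, which leaves $A$ at most once. Hence different edges leaving $A$ have different positions.

**Lemma S5.** The functions $\kappa$ and $T$ are increasing.

*Proof.* Let $w'$ be obtained from $w$ by changing one adjacent pair $yx$ to $xy$. The paths separate at a vertex $z_0$ and rejoin at $z_1=z_0+(1,1)$. The path $w$ passes through $z_-=z_0+(0,1)$, and $w'$ through $z_+=z_0+(1,0)$.

The edge leaving $A$ changes only if $z_0\in A$ and $z_1\notin A$, and then its position rises by one. Thus $\kappa$ and $K$ are increasing.

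It remains to show that $L(w')\ge L(w)$ when $K(w')=K(w)$. If either core is a bridge, equality of $K$ forces equality of $\kappa$, and the cores coincide. So assume that neither path steps directly from $A$ to $B$. There are three cases.

*Case 1: both $z_-$ and $z_+$ lie in $C$.* The cores differ only at these vertices. By Lemma S3,
$$L(w')/L(w)=\omega_Q(z_+)/\omega_Q(z_-)>1.$$

*Case 2: at least one of $z_-,z_+$ lies in $A$.* Then $z_0\in A$ and $z_1\notin B$, so neither $z_-$ nor $z_+$ lies in $B$. If $z_1\in A$, the cores coincide. Suppose that $z_1\in C$.

Let $L_-$ and $L_+$ be the likelihood ratios of the segments running from $z_-$ and $z_+$ to the common endpoint of the cores. The Markov property and Lemma S4 give $L_+/L_-=d_1(z_1)$.

At any $z\in C$, both factors in
$$d_1(z)=\frac{Q_z}{P_z}\cdot\frac{1-P_z}{1-Q_z}$$
are at least one. If $z_-\in A$, then $L(w)=L_-$. If $z_-\in C$, the core starts at $z_0$, and
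$$L(w)=L_-\,\frac{Q_{z_-}}{P_{z_-}}\le L_-\,d_1(z_-).$$
Similarly, $L(w')=L_+$ if $z_+\in A$, while if $z_+\in C$,
$$L(w')=L_+\,\frac{1-Q_{z_+}}{1-P_{z_+}}\ge\frac{L_+}{d_1(z_+)}.$$
At most one of $z_-,z_+$ lies in $C$, and $d_1(z_1)\ge\max\{1,d_1(z_-),d_1(z_+)\}$. Hence $L(w')\ge L(w)$.

*Case 3: at least one of $z_-,z_+$ lies in $B$.* Then $z_1\in B$ and $z_0\notin A$, so neither $z_-$ nor $z_+$ lies in $A$. If $z_0\in B$, the cores coincide. Suppose that $z_0\in C$.

Now let $L_\pm$ be the likelihood ratios of the segments from the common start of the cores to $z_\pm$, so that $L_+/L_-=d_2(z_0)$. If $z_-\in C$, the core of $w$ has one further $x$ step, which multiplies $L_-$ by at most $d_2(z_-)$. If $z_+\in C$, the core of $w'$ has one further $y$ step, which multiplies $L_+$ by at least $1/d_2(z_+)$. At most one of these occurs, and $d_2(z_0)\ge\max\{1,d_2(z_-),d_2(z_+)\}$. Again $L(w')\ge L(w)$. ∎

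### S3.3 Optimality

The functions $\kappa$, $K$, $L$ and $T$ depend only on the core. For increasing $\psi$, put $\bar\psi(\sigma)=E_P(\psi\mid\sigma)$.

**Lemma S6.** If $K(\sigma)<K(\sigma')$, then $\bar\psi(\sigma)\le\bar\psi(\sigma')$.

*Proof.* Some bridge has position in $[\kappa(\sigma),\kappa(\sigma')]$, and a core whose first edge has that position is the bridge itself. By transitivity, we may therefore assume that $\kappa(\sigma)<\kappa(\sigma')$ and that one of the two cores is a bridge.

Draw $w$ and $w'$ independently from $P(\cdot\mid\sigma)$ and $P(\cdot\mid\sigma')$. Let $z$ be their last common vertex in $A$, and $z'$ their next common vertex. Since $z'\notin A$ lies on a path containing a bridge, $z'\in B$. Both cores thus lie between $z$ and $z'$, where one path stays above the other.

Condition on $z$, $z'$ and the two segments between them. This imposes no restriction on the remaining parts of either path. By the Markov property, the remaining parts of $w$ and of $w'$ have the same conditional distribution. Replacing those of $w'$ by those of $w$ therefore gives a path $w''$ with the same distribution as $w'$.

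The paths $w$ and $w''$ are comparable, and $\kappa(w)<\kappa(w'')$. Lemma S5 forces $w\preceq w''$, and taking expectations of $\psi$ proves the claim. ∎

Now take $\psi=\psi_\alpha$ from Theorem 3.5. By (S3), $P\bar\psi=\alpha$ and $Q\bar\psi\ge\beta^*$.

On each level set of $K$, apply the Neyman-Pearson lemma to functions of the core that lie between the minimum and maximum of $\bar\psi$ on that set. This replaces $\bar\psi$ by a nondecreasing function of $L$ within the same bounds, with the same $P$-integral and no smaller $Q$-integral. By Lemma S6, these replacements together form a nondecreasing function of $T$ with values in $[0,1]$.

Such a function is a convex combination of indicators $1\{T>c\}$, so $\beta^*$ is at most the value of the concave majorant at $\alpha$. Conversely, that value is attained by a mixture of two such indicators. The mixture is increasing by Lemma S5, so Lemma 3.4 applies.

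For the operation count, all vertex and edge probabilities of the complete path are obtained by one forward recursion. The edge probabilities under $P$ and $Q$ are sums of these, with each complete edge used at most once. This yields $d_1$, the bridges and the transition probabilities in $O(nm)$ operations. Then $L(w)$ is a product of $O(N)$ known factors. ∎

## S4 Proofs of results in Sections 3.4 and 5.1

### S4.1 Proof of Corollary 3.8

For (i), the largest word $w_{\max}=x^{n'}y^{m'}$ has
$$P(w_{\max})=\mathrm{pr}_{F=G}\{X_{(n')}<Y_{(b+1)}\}=\pi.$$
Hence $Q\psi_\alpha\le\psi_\alpha(w_{\max})\le\min(1,\alpha/\pi)$. If $\mathrm{pr}(X_1<Y_1)=1$, then $Q$ is concentrated at $w_{\max}$, and $\psi=\min(1,\alpha/\pi)\,1\{w=w_{\max}\}$ attains the bound.

For (ii), the constant test shows that $\beta^*\ge\alpha$. If $Q(U)\le P(U)$ for all upper sets, then $Q\psi_\alpha\le P\psi_\alpha=\alpha$. Otherwise (S2) shows that $r$ is nonconstant with $Pr=1$, and so $P(r\psi_\alpha)>\alpha$.

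Now consider the mechanisms that depend only on the complete word and delete exactly $a$ and $b$ letters. Under each hypothesis, they produce a compact convex set of distributions on $\mathcal W_{n',m'}$. If the two sets were disjoint, they could be strictly separated by a function. After an affine rescaling, that function would take values in $[0,1]$, with largest null expectation $\alpha$ and smallest alternative expectation above $\alpha$. Remark 3.6 would then give $\beta^*>\alpha$. Hence the sets intersect when $\beta^*=\alpha$. ∎

### S4.2 Proof of Proposition 5.1

A rank test whose restriction to $\mathcal W_{n',m'}$ is $\psi$ has $\beta^\circ_{a,b}=Q^\circ\psi$. Theorem 3.3 covers $\beta^\circ_{a,b}$, so the arguments of Section S2 apply with $Q^\circ$ in place of $Q$.

For proportional hazards, $Q^\circ$ has the product form of Lemma S3, with interior weights $1/\{\theta(n'-i)+m'-j\}$. Its odds of leaving an interior vertex by $x$ are $\theta(n'-i)/(m'-j)$, which gives the stated $d_2$. The calculation in Lemma S4 expresses the new $d_1$ as $j/(j+b)$ times an expectation that is nondecreasing in $i$ and $j$. Thus Lemma S4 holds, and the rest of Section S3 is unchanged. ∎

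## References

Alling, D. W. (1963). Early decision in the Wilcoxon two-sample test. *J. Amer. Statist. Assoc.* 58, 713–720.

Chang, H. and Yu, Z. (2026). Randomization inference for the always-reporter average treatment effect. arXiv:2603.24970.

Huber, P. J. (1965). A robust version of the probability ratio test. *Ann. Math. Statist.* 36, 1753–1758.

Huber, P. J. and Strassen, V. (1973). Minimax tests and the Neyman-Pearson lemma for capacities. *Ann. Statist.* 1, 251–263.

Lachin, J. M. (1999). Worst-rank score analysis with informatively missing observations in clinical trials. *Control. Clin. Trials* 20, 408–422.

Lambert, D. (1985). Robust two-sample permutation tests. *Ann. Statist.* 13, 606–625.

Lee, D. S. (2009). Training, wages, and sample selection: estimating sharp bounds on treatment effects. *Rev. Econ. Stud.* 76, 1071–1102.

Lehmann, E. L. (1953). The power of rank tests. *Ann. Math. Statist.* 24, 23–43.

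Li, X., Sheng, P. and Yu, Z. (2025). Randomization inference with sample attrition. Preprint.

Moran, S., Snir, M. and Manber, U. (1985). Applications of Ramsey's theorem to decision tree complexity. *J. ACM* 32, 938–949.

Ramsey, F. P. (1930). On a problem of formal logic. *Proc. London Math. Soc.* 30, 264–286.

Rieder, H. (1981). Robustness of one- and two-sample rank tests against gross errors. *Ann. Statist.* 9, 245–265.

Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). *Order Restricted Statistical Inference*. Wiley.

Savage, I. R. (1956). Contributions to the theory of rank order statistics: the two-sample case. *Ann. Math. Statist.* 27, 590–615.

Vallinayagam, S., Pensia, A. and Jog, V. (2026). On the sample complexity of robust binary hypothesis testing. arXiv:2605.24741.

Zeng, Y., Adams, N. M. and Bodenham, D. A. (2024a). On two-sample testing for data with arbitrarily missing values. arXiv:2403.15327.

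Zeng, Y., Adams, N. M. and Bodenham, D. A. (2024b). MMD two-sample testing in the presence of arbitrarily missing data. arXiv:2405.15531.
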